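# A Short Proof of Certified Unlearning in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. [1] state that a noisy Newton correction, broadcast over a peer-to-peer network, achieves $(\epsilon,\delta)$-certified unlearning. We show that this is false for the algorithm as printed, which differs in two places from what its analysis requires: it inverts local Hessians instead of their average, and its noise shrinks under averaging. With these two places corrected, we prove the theorem under the same hypotheses, sensitivity constant and utility bound. The proof consists of one chain of norm inequalities and one algebraic identity among three Gaussian densities. It uses no Gaussian mechanism theorem, privacy loss variable or tail bound. It covers every $\epsilon\le 48\ln(1.25/\delta)$, whereas the classical argument needs $\epsilon\le 1$.

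**Index Terms:** Machine Unlearning, Decentralized Learning, Gaussian Mechanism

## I. Introduction

In decentralized federated learning, clients train a common model by talking only to their neighbors. If some records are later withdrawn, the network should produce a model that could have come from training without them, at a cost well below that of retraining. The main result of Wu et al. [1, Theorem 1] asserts that one round of noisy Newton corrections achieves this. A short and complete proof faces three obstacles.

**(1) The statement needs repair.** Lemma 3 of [1] analyzes a step taken with the Hessian of the whole retained objective, while the algorithm uses each client's own Hessian. The noise is calibrated to a standard deviation $\sigma$, while the output averages $N$ such noises and has standard deviation $\sigma/\sqrt N$. Either discrepancy is enough to break the theorem.

**(2) The sensitivity bound is indirect.** It passes through two lemmas and a comparison of function values, and it loses a factor of four.

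**(3) The probabilistic step is imported.** It is delegated to the Gaussian mechanism theorem [7, Theorem A.1], whose proof is the longest part of the full argument.

**Our Contributions.**

- We prove the certificate for the corrected algorithm from first principles, together with the utility bound (Theorems 1 and 2). The main step bounds the density of the unlearned model, at every point, by $e^\epsilon$ times the density of the retrained model plus $\delta$ times a third Gaussian density.
- We certify the original local-Hessian update at a larger noise level (Theorem 3).
- We do not prove the printed statement, because it is false. Theorem 4 refutes it for every choice of retraining distribution, and shows that neither correction can be dropped and that some upper limit on $\epsilon$ is needed.

## II. Related Work

**Newton-style unlearning.** Guo et al. [3] introduced certified removal by a Newton step. Both they and Koh et al. [4] control the step through the gradient that remains after it. The closest predecessor of [1] is Sekhari et al. [2], whose constants [1] adopts and whose Taylor expansion we also use. Heinzler et al. [5] obtain the leading constant $1/2$ in place of $2$, with the retained sample size in the denominator. Doikov and Koloskova [6, Lemma 2.1] bound the distance between the two minimizers by the gradient of the deleted loss at the retrained model. Our Lemma 1 joins that device to the expansion of [2], and we claim neither ingredient as new.

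**Gaussian noise.** The proofs in [1], [2], [5] rest on the analysis of Dwork and Roth [7]. The standard argument is written out, with a larger noise constant, in [6, Theorem 3.3]. Balle and Wang [8] showed that noise proportional to $1/\epsilon$ cannot suffice for all large $\epsilon$. The identity in our Lemma 2 is the completion of the square that underlies the Rényi divergence of two Gaussians [9], [10]. We use it pointwise, so no divergence has to be computed or converted.

**Distributed methods and audits.** An average of inverse Hessians differs from the inverse of their average. This is known in distributed optimization as inversion bias [11], and it drives our first counterexample. Comparing two deletion sets that share their retained data is also the basis of the audits of Sarmasarkar et al. [12].

## III. Problem Formulation

### A. Decentralized Learning

We work in the setting of [1, Section V]. There are $N$ clients on a connected graph; connectivity follows from the spectral assumption of [1]. Client $c$ holds a list $S_c$ of $n$ samples with loss $F_c(\cdot,\xi)$, and deletes a sublist $U_c$ of size $m$, where $1\le m<n$.

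Let $f$, $h$ and $u$ be the average losses over all samples, the retained samples and the deleted samples of the network. With $p=m/n$,

$$f=(1-p)h+pu. \tag{1}$$

Vector norms are Euclidean and matrix norms are operator norms.

**Assumption 1.** Each loss is twice continuously differentiable near a closed convex set $\mathcal X\subseteq\mathbb R^d$. On $\mathcal X$ it satisfies $\nabla^2F_c\succeq\lambda I$ with $\lambda>0$ and $\|\nabla F_c\|\le L$, and $\nabla^2F_c$ is $M$-Lipschitz.

This is Assumption 2 of [1] without $\mu$-smoothness. It has to be read on the model space $\mathcal X$, since no function is both strongly convex and Lipschitz on all of $\mathbb R^d$.

**Assumption 2.** Training on all the data leaves every client with the point $x\in\mathcal X$ at which $\nabla f(x)=0$. Training on the retained data leaves every client with the point $x'\in\mathcal X$ at which $\nabla h(x')=0$.

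Exact minimization is also assumed in [1], and both equations are used in the proof of its Lemma 3.

### B. Decentralized Unlearning

Two laws $P,P'$ are *$(\epsilon,\delta)$-close* if, for every measurable $W$,

$$P(W)\le e^\epsilon P'(W)+\delta\quad\text{and}\quad P'(W)\le e^\epsilon P(W)+\delta .$$

**Definition 1** ([1]). Let $\mathcal A$ be a learning algorithm that stores auxiliary information $T$, and let $\mathcal G$ be an unlearning algorithm. The pair is *$(\epsilon,\delta)$-certified* if, for all data $\mathbf S$ and requests $\mathbf U$, the $N$-tuples of models $\mathcal G(\mathbf U,\mathcal A(\mathbf S),T(\mathbf S))$ and $\mathcal A(\mathbf S\setminus\mathbf U)$ have $(\epsilon,\delta)$-close laws.

## IV. The Corrected Unlearning Framework

### A. Learning and Sample-Level Removal

We fix the constants of [1] before training:

$$\Delta=\frac{2ML^2p^2}{\lambda^3},\qquad \kappa=\sqrt{2\ln(1.25/\delta)},\qquad \sigma=\frac{\Delta\kappa}{\epsilon}.$$

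Let $\Pi$ be the projection onto $\mathcal X$. Its only role is to keep outputs in the model space, and the certificate holds with or without it.

The learner $\mathcal A$ stores its minimizer in $T$. It adds one shared $\mathcal N(0,\sigma^2I)$ vector to the minimizer, and every client releases the projection of the result. The proof in [1] also compares against a perturbed retrained model. The perturbation is needed because a point mass and a Gaussian are mutually singular.

**Algorithm 1** ($\mathcal G$).

1. Each client $c$ computes
$$\hat H_c=\frac1{n-m}\sum_{\xi\in S_c\setminus U_c}\nabla^2F_c(x,\xi),\qquad g_c=\frac1{n-m}\sum_{\xi\in U_c}\nabla F_c(x,\xi).$$
2. The matrices $\hat H_c$ are relayed through the network, and each client forms $H=\frac1N\sum_c\hat H_c$.
3. Each client independently draws $\nu_c\sim\mathcal N(0,N\sigma^2I)$ and broadcasts $H^{-1}g_c+\nu_c$.
4. Every client releases $\tilde x=\Pi\big(x+\frac1N\sum_c(H^{-1}g_c+\nu_c)\big)$.

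The *original algorithm* [1, Algorithm 1] uses $\hat H_c$ in place of $H$, and $\sigma^2$ in place of $N\sigma^2$. Step 2 costs one $d\times d$ broadcast per client, an exchange that [1] already makes for client-level removal.

We have $H=\nabla^2h(x)$. By (1) and $\nabla f(x)=0$, we also have $\frac1N\sum_cg_c=\frac p{1-p}\nabla u(x)=-\nabla h(x)$. Hence unlearning releases $\Pi(\hat x+\nu)$ and retraining releases $\Pi(x'+\nu)$, where

$$\hat x=x-H^{-1}\nabla h(x),\qquad \nu\sim\mathcal N(0,\sigma^2I). \tag{2}$$

### B. Comparisons to Previous Proofs

**1. Sensitivity.** One chain of inequalities replaces Lemmas 2 and 3 of [1] and gives a bound four times smaller. The residual argument of [3], [4] is about as short, but it needs the hypotheses at $\hat x$, which may lie outside $\mathcal X$.

**2. Indistinguishability.** The main saving over earlier proofs is here. The standard route introduces the privacy loss, reduces it to one dimension, estimates its tail, and splits each event into a good and a bad part. Lemma 2 has none of these steps. We use only the formula for a Gaussian density and the fact that it integrates to one.

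**3. Scope.** The same inequality covers the joint law of all clients and any randomized fine-tuning, so no separate post-processing argument is needed.

## V. Theoretical Results

### A. Strongly Convex Loss

Assumptions 1 and 2 are in force, and $0<\delta<1$. We begin with the two estimates that make up the proof.

**Lemma 1.** $\|\hat x-x'\|\le\Delta/4$.

*Proof.* Since $\nabla h(x')=0$, equation (1) gives $\nabla f(x')=p\nabla u(x')$. Using $H\succeq\lambda I$ and (2),

$$
\begin{aligned}
\lambda\|x'-\hat x\|&\le\|H(x'-\hat x)\|=\|\nabla h(x)+H(x'-x)-\nabla h(x')\|\\
&\le\frac M2\|x'-x\|^2\le\frac{M}{2\lambda^2}\|\nabla f(x')\|^2\le\frac{ML^2p^2}{2\lambda^2}.
\end{aligned}
$$

The second inequality is Taylor's formula for $\nabla h$ on the segment $[x,x']\subseteq\mathcal X$. The third is strong convexity of $f$ together with $\nabla f(x)=0$. ∎

For $\sigma>0$, let $\phi_a$ denote the density of $\mathcal N(a,\sigma^2I)$.

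**Lemma 2.** Suppose that $\|a-b\|\le r\sigma$, where $r>0$ and $\kappa r+r^2/2\le\epsilon$. Then there is a point $w$ such that

$$\phi_a\le e^\epsilon\phi_b+\delta\phi_w\quad\text{everywhere on }\mathbb R^d. \tag{3}$$

*Proof.* Put $k=\kappa/r$ and $w=a+k(a-b)$. Expanding the squares gives, for every $y$,

$$k\|y-b\|^2+\|y-w\|^2=(k+1)\|y-a\|^2+k(k+1)\|a-b\|^2 .$$

Moreover, $k(k+1)r^2/2=k(\kappa r+r^2/2)-\kappa^2/2\le k\epsilon+\ln\delta$. Therefore

$$\phi_a^{k+1}\le e^{k(k+1)r^2/2}\,\phi_b^k\,\phi_w\le(e^\epsilon\phi_b)^k(\delta\phi_w)\le(e^\epsilon\phi_b+\delta\phi_w)^{k+1}.\qquad∎$$

**Theorem 1.** Let $0<\epsilon\le48\ln(1.25/\delta)$, a range that always includes $0<\epsilon\le10$. Then $(\mathcal A,\mathcal G)$ is $(\epsilon,\delta)$-certified. This remains true if both outputs undergo the same, possibly randomized, fine-tuning on the retained data.

*Proof.* If $\Delta=0$, then $\hat x=x'$ by Lemma 1 and the two laws coincide. Otherwise take $r=\epsilon/(4\kappa)$. Lemma 1 gives $\|\hat x-x'\|\le r\sigma$, and $\kappa r+r^2/2=\epsilon/4+\epsilon^2/(32\kappa^2)\le\epsilon$ because $\epsilon\le24\kappa^2$. So Lemma 2 applies with $(a,b)=(\hat x,x')$ and with $(a,b)=(x',\hat x)$.

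Let $q(y)\in[0,1]$ be the probability that the final tuple of models lies in $W$ when the perturbed point is $y$. This function is the same for unlearning and retraining. Multiplying (3) by $q$ and integrating gives $\int q\phi_a\le e^\epsilon\int q\phi_b+\delta$ in both cases, as Definition 1 requires. ∎

Next we recover the utility bound [1, Theorem 2], with explicit constants.

**Theorem 2.** The released model satisfies

$$\mathbb E f(\tilde x)-\min_{\mathcal X}f\le\frac{mL^2}{(n-m)\lambda}+L\sigma\sqrt d, \tag{4}$$

and $L\sigma\sqrt d=2ML^3m^2\sqrt{2d\ln(1.25/\delta)}\,/\,(\lambda^3n^2\epsilon)$.

*Proof.* The minimum is attained at $x$, the function $f$ is $L$-Lipschitz on $\mathcal X$, and $\Pi$ is nonexpansive. So the left side is at most $L\|\hat x-x\|+L\,\mathbb E\|\nu\|$. Each correction $H^{-1}g_c$ has norm at most $mL/((n-m)\lambda)$, and hence so does their average $\hat x-x$. Finally, $\mathbb E\|\nu\|\le\sigma\sqrt d$. ∎

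The exchange of Hessians can be avoided by adding more noise.

**Theorem 3.** Let $\tau$ be a constant, fixed before training, such that $\|\hat H_c-H\|\le\tau$ for all clients and all admissible data. For $\mu$-smooth losses, $\tau=\mu-\lambda$ is valid. Suppose that client $c$ broadcasts $\hat H_c^{-1}g_c+\nu_c$ in Step 3. Then Theorem 1 and (4) hold when $\sigma$ is computed from

$$\Delta_\tau=\Delta+\frac{4\tau Lm}{\lambda^2(n-m)}$$

in place of $\Delta$.

*Proof.* Since $\hat H_c^{-1}-H^{-1}=\hat H_c^{-1}(H-\hat H_c)H^{-1}$, each correction changes by at most $\tau Lm/(\lambda^2(n-m))$. By Lemma 1, the new noiseless point is within $\Delta_\tau/4$ of $x'$. Each correction still has norm at most $mL/((n-m)\lambda)$. The two preceding proofs use nothing else about the update. ∎

**Remark 1** (Other deletion patterns). Lemma 1 and Theorem 1 need only the form (2) of the outputs and the bound $\|\nabla f(x')\|\le pL$. They therefore also cover the following requests.

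- *A departing client $c$, with $N\ge2$.* Equation (1) holds with $p=1/N$ and $u=f_c$, the local risk of $c$. The step in (2) equals $(N-1)^{-1}H^{-1}\nabla f_c(x)$, where $H=\nabla^2h(x)$. This is the client-level correction of [1], applied with weight one.
- *Unequal requests, including a request by a single client.* Suppose that client $c$ deletes a fraction $p_c<1$ of its data, so that $f_c=(1-p_c)h_c+p_cu_c$. Let $f$ and $h$ be the averages of the $f_c$ and the $h_c$. Taking $g_c=\nabla f_c(x)-\nabla h_c(x)$ gives (2). Since $\|\nabla f_c-\nabla h_c\|\le2p_cL$ on $\mathcal X$, any $p\ge\frac2N\sum_cp_c$ is admissible.

### B. General Convex Loss

Suppose that the losses are convex and $L$-Lipschitz on $\mathbb R^d$ with $M$-Lipschitz Hessians, and add $\frac\lambda2\|y\|^2$ to each. Stationarity gives $\lambda\|x\|\le L$ and $\lambda\|x'\|\le L$. On the ball $\mathcal X$ of radius $L/\lambda$ about the origin, the regularized losses satisfy Assumption 1 with $2L$ in place of $L$. Theorems 1–3 thus apply to the regularized problem.

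## VI. Counterexamples

We now show why the statement had to be changed.

**Theorem 4.** Fix $0<\delta<1/2$. In each case below there are smooth losses and two datasets, satisfying Assumptions 1 and 2 and having the same retained data, such that no law is $(\epsilon,\delta)$-close to both outputs of the original algorithm:

- (a) $N=2$, $m=1$, any fixed $\epsilon>0$, and all large $n$;
- (b) $n=2$, $m=1$, any fixed $\epsilon>0$, and all large $N$;
- (c) $N=1$, $n=2$, $m=1$, and all large $\epsilon$.

In particular, the original algorithm violates Definition 1 however retraining is randomized.

*Proof.* Take $d=1$ and $\mathcal X=[-1,1]$. In each example, a client's outputs on the two datasets will have laws $\mathcal N(\pm\theta,s^2)$ with $\theta,s>0$. Projection does not change their signs. If a law $P$ were close to both, the Gaussian tail bound would give

$$1=P(y\le0)+P(y>0)\le2\delta+2\exp\!\Big(\epsilon-\frac{\theta^2}{2s^2}\Big). \tag{5}$$

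It therefore suffices to make the exponent tend to $-\infty$.

(a) Let $F(y,(\alpha,\beta))=\alpha y^2/2+\beta y$ with $\alpha\in\{1,2\}$ and $|\beta|\le1$. The constants $\lambda=1$, $\mu=2$, $L=3$ and any fixed $M>0$ are valid. Client 1 retains $n-1$ copies of $(1,0)$ and deletes $(1,\pm1)$. Client 2 retains $n-1$ copies of $(2,0)$ and deletes $(2,\mp1)$.

The linear terms cancel, so $x=x'=0$. The two local corrections are $\pm\frac1{n-1}$ and $\mp\frac1{2(n-1)}$, and they do not cancel. Thus

$$\theta=\frac1{4(n-1)},\qquad s\le\sigma=\frac{18M\kappa}{\epsilon n^2},$$

and $\theta/s\to\infty$ as $n\to\infty$.

(b), (c) Let $F(y,\beta)=y^2/2+y^4/4+\beta y$ with $|\beta|\le5/4$. Here $\lambda=1$, $\mu=4$, $L=13/4$ and $M=6$. Every client retains $\beta=0$ and deletes $\beta=\mp5/4$.

Then $f'(y)=y+y^3\mp5/8$, so $x=\pm1/2$, while $x'=0$. Every client has $\hat H_c=7/4$ and $g_c=\mp5/8$. Thus

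$$\theta=\frac12-\frac5{14}=\frac17,\qquad s=\frac{\Delta\kappa}{\epsilon\sqrt N},$$

where $\Delta$ is an absolute constant. The exponent in (5) is $\epsilon-N\epsilon^2/(98\Delta^2\kappa^2)$, which tends to $-\infty$ as $N\to\infty$ or as $\epsilon\to\infty$. ∎

Each case isolates one change:

- Case (a) uses only $s\le\sigma$, so it survives the correction of the noise. It also shows that the extra term in Theorem 3 cannot be replaced by $o(1/n)$ when $m=1$.
- In case (b) all local Hessians equal $H$, so averaging the Hessians alone does not help.
- In case (c) the original and corrected updates coincide, so Theorem 1 cannot hold for all $\epsilon$.

## VII. Conclusion

The certificate of [1] fails as printed. It holds once the Hessians are averaged before inversion, the noise is scaled to survive averaging, and $\epsilon\le48\ln(1.25/\delta)$. Its proof then reduces to a Taylor estimate and a pointwise inequality among three Gaussian densities. As in [1], the guarantee assumes exact training and concerns the released models, not the messages or the stored state. We make no claim about the Fisher-matrix variant.
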